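\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\In}{\mathrm{in}}
\newcommand{\Out}{\mathrm{out}}
\newcommand{\ac}{\mathrm{ac}}

\begin{document}

\title{Rainbow Network Flow: The Spare Capacity Needed for Discrete Descriptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In diversity routing, the descriptions of a multiple-description code are forwarded and duplicated, but not recoded, on their way to $k$ sinks. The achievable region of Sarshar and Wu treats descriptions as infinitely divisible, whereas actual descriptions have a fixed rate $r$. We ask how many spare descriptions each link must be able to carry so that every continuous rainbow flow can be replaced by a discrete one with no loss at any sink. The answer does not grow with the size of the network. Over acyclic networks its worst-case value is $\Theta(2^k)$: $12\cdot2^k$ spare descriptions always suffice, and no number below $2^k-1$ does. In networks with cycles, $k3^k$ suffice. Without spare capacity, each sink therefore loses at most a fraction $2^{O(k)}r/R_0$ of its rate, where $R_0$ is the smallest link capacity. We show that this coefficient must also be exponential in $k$.
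\end{abstract}

\section{Introduction}
\subsection{Spare Capacity for Diversity Routing: Problem Formulation}

Sarshar and Wu \cite{sw} proposed to send a source to several sinks by combining a balanced multiple-description code (MDC) with routing. Relays may copy descriptions, and the fidelity at a sink depends on how many \emph{distinct} descriptions arrive there. Such a routing is called a rainbow network flow (RNF). In a discrete flow (dRNF) each description has rate $r$. In a continuous flow (cRNF) descriptions can be subdivided at will. The achievable region of \cite{sw} is defined by continuous flows and is approached by discrete ones as $r\to0$.

For one sink the two notions are almost the same. By the integral flow theorem, room for one more description on each link turns any continuous flow into a discrete one, however large the network is. We ask what becomes of this theorem when there are $k$ sinks:

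\emph{How many spare descriptions per link make discrete rainbow flows as good as continuous ones?}

It is not evident that the answer is bounded in terms of $k$. A description now travels on a tree, and the branch points of the trees may be spread over arbitrarily many nodes. Rounding errors made at all these nodes can add up on one link.

The general estimates known to us depend on the network. The discretization error in \cite{sw} is proportional to $|E|^2r$, where $E$ is the set of links. Rounding a basic solution of the tree-packing linear program costs $O(|E|+k)$ descriptions per link. The error of randomized rounding \cite{rt} grows with both $\log|E|$ and the load. Routing capacity is attained with finitely many packets \cite{cdfz}, but their number again depends on the network. Optimizing a dRNF is NP-hard \cite{wms} and was treated by integer programming in \cite{sw2}. Integer and fractional tree packings were compared with network coding in \cite{cfs}. Additive errors independent of the network size are known for packing \emph{paths}, for instance from a single source \cite{dgg}, in trees \cite{kpp}, and in series-parallel digraphs \cite{msw}. To our knowledge, no such bound was known for rainbow flows in general networks, even with two sinks.

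We show that the answer is $\Theta(2^k)$ for acyclic networks. With cycles it lies between $2^k-1$ and $k3^k$, and we do not determine the base of the exponential in that case.

\subsection{Early Duplication: a Tool for Rounding Rainbow Flows}

Consider an acyclic network with sinks $1$ and $2$. A link carries three kinds of traffic: bound for sink $1$, for sink $2$, or for both. A node that duplicates an amount $\lambda$ of the third kind turns it into $\lambda$ units of each of the other two. Take $r=1$. If every $\lambda$ were an integer, the three kinds would be ordinary flows with integer supplies and demands. They could then be rounded separately, at a cost of three descriptions per link.

To make $\lambda$ an integer, let the node duplicate only $\lfloor\lambda\rfloor$ and ask its predecessors to duplicate the rest. This adds less than one unit to each incoming link. A predecessor adds all such requests to its own amount, keeps the integer part, and passes on the remainder. Working backwards from the sinks, we charge each link only once. Four spare descriptions therefore suffice for two sinks.

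This example points to the three parts of our argument.

$\centerdot$ With $k$ sinks there are $2^k-1$ kinds of traffic. Labeling multicast traffic by sets of receivers is a known device \cite{brkn}. The new step is to move fractional duplications upstream.

$\centerdot$ A set of sinks can be partitioned in far more than $2^k$ ways, so we cannot afford a remainder for each way. We use linear dependence to keep few fractional quantities, in the spirit of \cite{bg}.

$\centerdot$ Paying one description for each kind of traffic looks wasteful, but it is unavoidable. We construct networks in which all $2^k-1$ kinds are forced onto a link whose continuous load is arbitrarily small.

Section \ref{sec:def} gives the definitions. Section \ref{sec:ach} states the main theorem and proves the upper bounds, with consequences for distortion regions and for multicast tree packing. Section \ref{sec:con} proves the lower bounds.

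\section{Rainbow Flows and Typed Flows}\label{sec:def}

The setting of \cite{sw} has the following ingredients.\\
(1) A finite directed graph $G=(V,E)$ with a source node $s$ that has no incoming links. Several collaborating source nodes can be merged into one.\\
(2) A set $T\subseteq V\setminus\{s\}$ of $k$ sinks.\\
(3) A flow $\alpha$, which is a finite list of colored paths from $s$ to sinks. In a dRNF of rate $r$, each path has one color, and a set of $j$ colors has measure $jr$. In a cRNF, each path has a Borel set of real colors of finite Lebesgue measure.\\
(4) The \emph{load} $\ell_\alpha(e)$, which is the measure of the set of colors on the link $e$, and the received rate $q_t(\alpha)$, which is the measure of the set of colors that reach the sink $t$.

Given capacities $R(e)$, we call $\alpha$ \emph{admissible} if $\ell_\alpha(e)\le R(e)$ for all $e$. (The inequality is strict in \cite{sw}. Our main theorem concerns loads and is unaffected by this choice.)

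We say that \emph{$\Delta$ spare descriptions suffice} for $G$ if, for every cRNF $\alpha$ and every $r>0$, there is a dRNF $\alpha'$ of rate $r$ with
\begin{equation}\label{eq:spare}
q_t(\alpha')\ge q_t(\alpha),\qquad \ell_{\alpha'}(e)\le\ell_\alpha(e)+\Delta r
\end{equation}
for all $t\in T$ and $e\in E$. Let $\Delta_k$ be the infimum of the numbers that suffice for all networks with $k$ sinks. Define $\Delta_k^{\ac}$ in the same way for acyclic networks. Rescaling the color axis reduces everything to $r=1$, which we assume unless $r$ is displayed.

A \emph{type} is a nonempty subset of $T$. There are $N=2^k-1$ types, and we index vectors in $\mathbb R^N$ by them. Let $u_S$ be the unit vector of the type $S$, and let $|a|$ be the sum of the coordinates of $a$. A \emph{split} is a nonempty family $P$ of disjoint types, called its parts. Its \emph{parent} $\bar P$ is the union of the parts, and $u_P=\sum_{A\in P}u_A$. A split with one part is \emph{trivial}.

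A \emph{typed flow} consists of vectors $x(e)\in\mathbb R_{\ge0}^N$ on the links, rates $q_t\ge0$ at the sinks, and amounts $\lambda_P(v)\ge0$ of nontrivial splits at the nodes $v\ne s$, such that
\begin{equation}\label{eq:cons}
\Out(v)-\In(v)=\sum_P\lambda_P(v)\,(u_P-u_{\bar P})
\end{equation}
for all $v\neq s$. Here $\In(v)$ is the sum of $x(e)$ over the links entering $v$. The vector $\Out(v)$ is the sum over the links leaving $v$, plus $q_vu_{\{v\}}$ if $v\in T$.

For nonnegative vectors write $a\succeq b$ if there are numbers $\lambda_P\ge0$, with trivial splits allowed, such that
\begin{equation}\label{eq:rep}
a=\sum_P\lambda_Pu_{\bar P},\qquad b=\sum_P\lambda_Pu_P .
\end{equation}
We call $\lambda$ a \emph{representation} of $a\succeq b$. The relation is reflexive, is preserved by addition, and implies $|a|\le|b|$. We need two more properties.

\emph{Division.} If $\sum_ia_i\succeq b$ with all $a_i\ge0$, then $b=\sum_ib_i$ with $a_i\succeq b_i$. To see this, divide each $\lambda_P$ in proportion to the $\bar P$-coordinates of the $a_i$.

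\emph{Composition.} If $\lambda$ represents $a\succeq c$ and $\lambda'$ represents $c\succeq b$, then $a\succeq b$. To see this, split every part $A$ of every $P$ in the support of $\lambda$ again, independently, choosing $Q$ with parent $A$ with probability $\lambda'_Q/c_A$. The expected amounts of the resulting splits represent $a\succeq b$.

\section{Achievability Results}\label{sec:ach}

We can now state the main result.

\begin{thm}\label{thm:main}
For every $k\ge1$,
\[
2^k-1\le\Delta_k^{\ac}\le12\cdot2^k
\quad\text{and}\quad
\Delta_k^{\ac}\le\Delta_k\le k3^k .
\]
\end{thm}

The lower bound is Theorem \ref{thm:low}. The upper bounds are the next theorem, which we obtain from five lemmas.

\begin{thm}\label{thm:up}
For every network with $k$ sinks, $k3^k$ spare descriptions suffice. If the network is acyclic, $12\cdot2^k$ suffice.
\end{thm}

The first two lemmas translate between rainbow flows and typed flows.

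\begin{lem}\label{lem:type}
For every cRNF $\alpha$ there is a typed flow with $q_t=q_t(\alpha)$, $|x(e)|\le\ell_\alpha(e)$, and $\In(v)\succeq\Out(v)$ for all $v\ne s$.
\end{lem}
\begin{IEEEproof}
For a color $z$, let $E_z$ be the set of links carrying it and $T_z$ the set of sinks it reaches. The pair $(E_z,T_z)$ takes finitely many values, each on a Borel set. For each value with $T_z\neq\emptyset$, choose a directed tree in $E_z$ that is rooted at $s$, contains $T_z$, and has all its leaves in $T_z$. Label each link of the tree by the set of members of $T_z$ at or below its head.

At a tree node $v\ne s$, the outgoing labels, together with $\{v\}$ if $v\in T_z$, partition the incoming label. Let $\lambda_P(v)$ be the measure of the colors for which this partition is $P$. Let $x_S(e)$ be the measure of the colors for which $e$ has label $S$. Then $\lambda(v)$ represents $\In(v)\succeq\Out(v)$, and subtracting the two equations in (\ref{eq:rep}) gives (\ref{eq:cons}).
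\end{IEEEproof}

\begin{lem}\label{lem:round}
If all amounts $\lambda_P(v)$ of a typed flow are integers, there is a dRNF $\alpha'$ with $q_t(\alpha')\ge q_t$ and $\ell_{\alpha'}(e)\le|x(e)|+N$.
\end{lem}
\begin{IEEEproof}
Fix a type $S$. If $S=\{t\}$, regard $q_t$ as flow on an extra link from $t$ to $s$. By (\ref{eq:cons}), $x_S$ is a single-commodity flow with integer excess at every $v\ne s$, and hence also at $s$. By the integral flow theorem, it is a convex combination of integer flows with the same excesses, each of which rounds every link value up or down. Choose one of them, with value at least $q_t$ on the extra link if there is one. Doing this for all types gives an integer typed flow. No $q_t$ has decreased, and each $|x(e)|$ has increased by at most $N$.

View $\lambda_P(v)$ as that many separate operations at $v$. Each consumes one unit of type $\bar P$ and produces one unit of each part of $P$. Sink $t$ consumes $q_t$ units of type $\{t\}$. Decompose the integer flow of each type into cycles, which we discard, and paths, possibly of length zero. Each path starts at $s$ or at a produced unit, and ends at a consumed unit. Every such unit belongs to exactly one path.

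Color the paths in order of decreasing type size. A path starting at $s$ gets a new color. A path starting at an operation gets the color of the path that ends at this operation. The paths of one color then form a hierarchy in which the types of the children partition the type of their parent into at least two parts. So at most one path of that color has type $\{t\}$. The units consumed by $t$ thus have distinct colors, and each is connected to $s$ by paths of its own color. Finally, the number of colors on a link is at most the number of paths through it.
\end{IEEEproof}

It remains to make the splits integral. We write $a\to b$ if $b-a$ is a combination of vectors $u_P-u_{\bar P}$ with nonnegative integer coefficients. The next lemma bounds the amount of splitting that a node has to hand to its predecessors.

\begin{lem}\label{lem:local}
If $a\succeq b$, there is a vector $a'$ with $a\succeq a'$, $a'\to b$, and $|a'|\le|a|+11\cdot2^k$.
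\end{lem}
\begin{IEEEproof}
We use the following rounding step twice. Given a representation $\lambda$ of $a\succeq b$, let $\varphi_P=\lambda_P-\lfloor\lambda_P\rfloor$ and
\[
a'=\sum_P\big(\lfloor\lambda_P\rfloor u_{\bar P}+\varphi_Pu_P\big).
\]
Then $a\succeq a'$, $a'\to b$, and
\begin{equation}\label{eq:cost}
|a'|-|a|=\sum_P\varphi_P\,(|P|-1).
\end{equation}

Call a type \emph{small} if it has at most $k/3$ elements. By Chebyshev's inequality and the symmetry of the binomial distribution, the number $N_0$ of small types is at most $9\cdot2^k/(2k)$.

Take any representation $\lambda$ of $a\succeq b$. In each split $P$, repeatedly merge two parts whose union is small, until this is no longer possible. In the resulting split $P'$, any two parts together have more than $k/3$ elements, so $|P'|\le5$. Put $c=\sum_P\lambda_Pu_{P'}$. Then $a\succeq c$ through splits with at most five parts. The vectors $c$ and $b$ agree outside the small types, and their restrictions to the small types satisfy $c^0\succeq b^0$.

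The representations of $c^0\succeq b^0$ use only splits with small parents, which have at most $k/3$ parts. They are the nonnegative solutions of $2N_0$ linear equations, so one of them has at most $2N_0$ nonzero entries. Apply the rounding step to it and leave the other coordinates of $c$ unchanged. This gives $c'$ with
\[
c\succeq c',\quad c'\to b,\quad |c'|-|c|\le 2N_0k/3\le3\cdot2^k .
\]

Now compose $a\succeq c$ with $c\succeq c'$. Each resulting split refines one with at most five parts, and the total amount of added parts is $|c'|-|c|$. So $a\succeq c'$ has a representation $\nu$ with
\[
\sum_P\nu_P\max(|P|-5,0)\le3\cdot2^k .
\]
The representations of $a\succeq c'$ form a polytope defined by $2N$ equations and nonnegativity. The left side is linear in $\nu$, so we may take $\nu$ to be a vertex, with at most $2N$ nonzero entries. The rounding step gives $a'$ with $a\succeq a'$ and $a'\to c'\to b$. Since $|P|-1\le4+\max(|P|-5,0)$, the cost (\ref{eq:cost}) is at most $8N+3\cdot2^k\le11\cdot2^k$.
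\end{IEEEproof}

\begin{lem}\label{lem:dag}
If $G$ is acyclic, the typed flow of Lemma \ref{lem:type} can be changed to have integer splits and the same rates $q_t$, with each $|x(e)|$ increased by at most $11\cdot2^k$.
\end{lem}
\begin{IEEEproof}
Visit the nodes $v\ne s$ in reverse topological order. At $v$ we replace each incoming vector $x(e)$ by some $x'(e)$ with $x(e)\succeq x'(e)$.

When $v$ is visited, its outgoing vectors have been replaced and its incoming vectors have not. By composition, $\In(v)\succeq\Out(v)$ still holds. Apply Lemma \ref{lem:local} to this pair. By division, $a'=\sum_ex'(e)$, where $e$ runs over the incoming links and $x(e)\succeq x'(e)$. The increases $|x'(e)|-|x(e)|$ are nonnegative and sum to at most $11\cdot2^k$. The relation $a'\to\Out(v)$ provides integer amounts $\lambda_P(v)$ satisfying (\ref{eq:cons}). No link at $v$ is changed afterwards.
\end{IEEEproof}

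With cycles there need not be one order of the nodes that suits all types, so we treat one parent type at a time.

\begin{lem}\label{lem:cyc}
In any network, a typed flow can be changed to have integer splits and the same rates $q_t$, with each $|x(e)|$ increased by at most $k3^k-N$.
\end{lem}
\begin{IEEEproof}
There is one stage for each type $S$ with $|S|\ge2$, in order of increasing size. The stage makes the splits with parent $S$ integral. First cancel all cycles of the flow $x_S$, which preserves (\ref{eq:cons}). Then visit the nodes $v\ne s$ in reverse topological order with respect to the links that have $x_S(e)>0$.

At $v$, let $P$ range over the nontrivial splits with parent $S$. The vector $\sum_P\lambda_P(v)u_P$ is supported on fewer than $2^{|S|}$ types. It determines $\sum_P\lambda_P(v)$, which is the sum of its coordinates at the types containing a fixed element of $S$. By Carath\'eodory's theorem for cones, we may therefore assume that fewer than $2^{|S|}$ of these amounts are nonzero. Let $\varphi_P$ be their fractional parts and $\varphi=\sum_P\varphi_P<2^{|S|}$. If $\varphi=0$, go to the next node. Otherwise put
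\[
\pi_P=\varphi_P/\varphi,\qquad g=\sum_P\pi_P(u_P-u_S).
\]
The $S$-coordinate of (\ref{eq:cons}) gives
\[
\varphi\le\sum_P\lambda_P(v)\le\sum_{e\text{ into }v}x_S(e)+\sum_{Q\ni S}\lambda_Q(v).
\]
So we can write $\varphi=\sum_e\psi_e+\sum_{Q\ni S}\psi_Q$ with $0\le\psi_e\le x_S(e)$ and $0\le\psi_Q\le\lambda_Q(v)$. Make three changes.\\
(a) Round each $\lambda_P(v)$ down.\\
(b) For each link $e=(w,v)$, add $\psi_eg$ to $x(e)$. If $w\ne s$, also add $\psi_e\pi_P$ to each $\lambda_P(w)$.\\
(c) For each $Q\ni S$ and each $P$, move the amount $\psi_Q\pi_P$ at $v$ from the split $Q$ to the split $(Q\setminus\{S\})\cup P$.

All quantities stay nonnegative. Both sides of (\ref{eq:cons}) change by $-\sum_e\psi_eg$ at $v$, and each link $e=(w,v)$ adds $\psi_eg$ to both sides at $w$. Step (b) changes splits only at nodes not yet visited in this stage. Step (c) changes only splits whose parents are larger than $S$. Thus no finished amount is disturbed. The flow $x_S$ only decreases, so the order of the nodes remains valid.

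A link is charged once per stage, by at most $(|S|-1)2^{|S|}$. The sum of this over all types is $2k3^{k-1}-(3^k-1)\le k3^k-N$.
\end{IEEEproof}

Theorem \ref{thm:up} follows by applying Lemma \ref{lem:type}, then Lemma \ref{lem:dag} or \ref{lem:cyc}, and then Lemma \ref{lem:round}. In the two corollaries below, $\Delta=k3^k$, or $\Delta=12\cdot2^k$ if $G$ is acyclic.

The regions of \cite{sw} come from priority encoding transmission \cite{pet}, and are achievable for successively refinable sources. Let $D_X$ be the distortion-rate function, which is convex and nonincreasing. The region $\mathcal B(G)$ consists of the vectors $d_t=D_X\big(\int_0^{q_t}\xi y(\xi)\,d\xi\big)$, where $q$ comes from an admissible cRNF and $y$ is a probability density on $(0,\infty)$. The region $\dot{\mathcal B}(G,r,K)$ consists of the vectors $d_t=D_X\big(r\sum_{i\le q_t/r}iy_i\big)$, where $q$ comes from an admissible dRNF of rate $r$ with at most $K$ colors and $(y_1,\dots,y_K)$ is a probability vector. The next result makes their convergence uniform in the topology.

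\begin{cor}\label{cor:dist}
Let all capacities be at least $R_0$, and let $\epsilon=\Delta r/R_0<1$. For every admissible cRNF with rates $q_t$ there is an admissible dRNF of rate $r$ with rates at least $(1-\epsilon)q_t$. If $D_X(0)<\infty$, then for every $d\in\mathcal B(G)$ there are $K$ and $d'\in\dot{\mathcal B}(G,r,K)$ with
\[
d'_t\le(1-\epsilon)d_t+\epsilon D_X(0)\qquad\text{for all }t\in T .
\]
\end{cor}
\begin{IEEEproof}
Shrink the color axis by the factor $\theta=1-\epsilon$ and apply Theorem \ref{thm:up}. The loads are at most $\theta R(e)+\Delta r\le R(e)$, and sink $t$ receives an integer number $n_t\ge\theta q_t/r$ of colors.

Let $K\ge1$ bound the number of colors used. Let $\xi$ have the density $y$ that defines $d$. Put $I=\min(K,\lceil\theta\xi/r\rceil)$ and $y_i=\Pr(I=i)$. If $\xi\le q_t$, then $I\le n_t$ and $rI\ge\theta\xi$. Hence $r\sum_{i\le n_t}iy_i\ge\theta\int_0^{q_t}\xi y(\xi)\,d\xi$. Monotonicity and convexity of $D_X$ finish the proof.
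\end{IEEEproof}

There is a similar statement for ordinary multicast, in which every description must reach every sink.

\begin{cor}
Suppose that directed trees rooted at $s$ and containing $T$ are given nonnegative weights of total $H>0$, with weight $\ell(e)$ through the link $e$. Then there are $\lceil H\rceil$ such trees, repetitions allowed, of which at most $\ell(e)+k\Delta$ use $e$.
\end{cor}
\begin{IEEEproof}
Add a new source with a single link to $s$. The weighted trees define a cRNF with load $H$ on this link and $q_t=H$ for all $t$. Theorem \ref{thm:up} gives a dRNF with $K\le H+\Delta$ colors, of which each sink misses at most $K-\lceil H\rceil$. So at least $K-k(K-\lceil H\rceil)\ge\lceil H\rceil-(k-1)\Delta$ colors reach all sinks. Take one tree within each of these colors, and make up any shortfall with copies of one of the given trees.
\end{IEEEproof}

\section{Converse Results}\label{sec:con}

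The first theorem completes the proof of Theorem \ref{thm:main}. The second shows that the coefficient of $r/R_0$ in Corollary \ref{cor:dist} must be exponential as well. We do not determine the base of that exponential.

\begin{thm}\label{thm:low}
For every $k\ge1$ and $0\le\Delta<2^k-1$, there is an acyclic network with $k$ sinks for which $\Delta$ spare descriptions do not suffice.
\end{thm}

\begin{thm}\label{thm:rel}
For every sufficiently large $k$, there is an acyclic network with $k$ sinks and smallest capacity $R_0$ with the following property. An admissible cRNF delivers a rate $H>0$ to every sink, while every admissible dRNF of rate $1$ delivers at most $(1-2^{k/19}/R_0)H$ to some sink.
\end{thm}

Both proofs make $k$ sinks simulate exponentially many commodities. They use canonical paths that are merged at random, a method familiar from lower bounds for routing with congestion, see \cite{cgkt}.

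A \emph{core} is an acyclic graph with a finite set $\Lambda$ of \emph{ports}. Each port $p$ has a type $S_p$, its own entry node $a_p$ with no incoming links, and its own exit node $b_p$ with no outgoing links. It also has some paths from $a_p$ to $b_p$, called \emph{tracks}, with weights of total $f_p$. We complete the core to a network by adding $s$, the sinks, and the following links for each port.\\
(1) An \emph{entry link} $(s,a_p)$ and an \emph{exit link} $(b_p,b'_p)$, where $b'_p$ is a new node.\\
(2) Links $(b'_p,t)$ for $t\in S_p$, and links $(a_p,t)$ for $t\in T\setminus S_p$.

The \emph{canonical} cRNF gives each track its own interval of colors, of length equal to its weight. These colors go along the track to the sinks in $S_p$, and directly from $a_p$ to the other sinks. The added links of port $p$ have load $f_p$, and every sink receives $H=\sum_pf_p$.

Call a color of a dRNF \emph{regular} if it uses exactly one entry link and exactly one exit link, and their ports have the same type. A regular color travels through the core from its entry node to its exit node.

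\begin{lem}\label{lem:force}
Suppose that a dRNF has at most $c_p$ colors on the entry link and at most $c_p$ colors on the exit link of each port $p$. Let $C=\sum_pc_p$. If every sink receives at least $C-F$ colors, then at least $C-(k+2)^2F$ colors are regular.
\end{lem}
\begin{IEEEproof}
Every color uses an entry link, and the entry links are used at most $C$ times in total. So the number of colors lies between $C-F$ and $C$. At most $F$ colors use more than one entry link, and each sink misses at most $F$ colors. Call a color \emph{complete} if it uses one entry link and reaches all sinks. If $n_p\le c_p$ complete colors enter at $p$, then
\[
\sum_p(c_p-n_p)\le(k+2)F .
\]

Give the exit link of $p$ the cost $w_p=|S_p|+1\le k+1$. A complete color entering at $p$ can reach the sinks in $S_p$ only through exit links, whose types must cover $S_p$. The total cost of its exit links is therefore at least $w_p$, and at least $w_p+1$ unless it is regular. All colors together pay at most $\sum_pw_pc_p$. Hence at most $\sum_pw_p(c_p-n_p)\le(k+1)(k+2)F$ complete colors are not regular. Adding the two losses gives $(k+2)^2F$.
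\end{IEEEproof}

The first core is built on the grid $[L]^N$, where $[L]=\{1,\dots,L\}$. The grid has $NL^{N-1}$ axis-parallel lines. Let $p(v,i)$ be the line through the point $v$ in direction $i$.

\begin{lem}\label{lem:gate}
For every $N$ and $0<\beta<1$ there is an $L$ such that, for all large $m$, there are permutations $\pi_{v,i}$ of $[m]$, indexed by $v\in[L]^N$ and $i\in[N]$, with the following property. Whenever a set $A_p\subseteq[m]$ with $|A_p|\ge\beta m$ is chosen for each line $p$, some point $v$ satisfies
\[
\bigcap_{i=1}^N\pi_{v,i}\big(A_{p(v,i)}\big)\ne\emptyset .
\]
\end{lem}
\begin{IEEEproof}
Choose the permutations independently and uniformly, and fix the sets $A_p$. A hypergeometric variable of mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$ \cite[Thm.~2.10]{jlr}. At a point $v$, start with $[m]$ and intersect with the $N$ random sets one at a time. Given that the earlier steps each kept at least a fraction $\beta/2$, the next one fails to do so with probability at most $e^{-\kappa m}$, where $\kappa=(\beta/2)^N/4$. So for large $m$, the intersection is empty with probability at most $Ne^{-\kappa m}\le e^{-\kappa m/2}$.

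These events are independent over the $L^N$ points. There are at most $2^{mNL^{N-1}}$ choices of the sets. If $L>2N/\kappa$, the union bound gives a total failure probability below $1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:low}]
Choose $\delta>0$ with $N\delta+\Delta<N$. Take $L$ and the permutations from Lemma \ref{lem:gate} with $\beta=\delta/(2N)$. We let $m$ grow, and $O(1)$ denotes quantities bounded independently of $m$.

The ports are the lines of the grid. List the types as $S_1,\dots,S_N$ and give type $S_i$ to every line of direction $i$. At each point $v$ place $m$ disjoint links, called \emph{gates}. A line $p$ of direction $i$ has $m$ tracks, each of weight $\delta$. Its $j$th track visits the points $v\in p$ in increasing order and uses gate $\pi_{v,i}(j)$ at $v$. All other links of a track are private to it.

The core is acyclic, because the coordinate sum increases from one gate to the next. Every gate lies on exactly one track of each direction, so its canonical load is $N\delta$.

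Suppose that a dRNF satisfies (\ref{eq:spare}) for the canonical flow. Then every gate carries fewer than $N$ colors. Apply Lemma \ref{lem:force} with $c_p=\delta m+\Delta$ and $F=\Delta|\Lambda|=O(1)$. Let $n_p$ and $n'_p$ be the numbers of regular colors entering and leaving at $p$. Both are at most $c_p$, and both sum to $C-O(1)$. Hence
\[
n_p=\delta m+O(1),\qquad n'_p=\delta m+O(1).
\]

Choose a path through the core for each regular color. Let $h(p)$ be the sum of the $N-1$ coordinates that are constant on the line $p$. If a chosen path enters at $p$ and leaves at $p'$, both lines have the same direction $i$. Its number of steps in other directions is $h(p')-h(p)$. The total number of such steps over all chosen paths is
\[
\sum_ph(p)\,(n'_p-n_p)=O(1).
\]
So all but $O(1)$ chosen paths move only in their own direction. Each of these follows a single track, since a gate lies on only one track of that direction.

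Let $A_p$ be the set of tracks of $p$ followed in this way. A track is followed by fewer than $N$ colors, so $|A_p|\ge(\delta m-O(1))/N\ge\beta m$ for large $m$. By Lemma \ref{lem:gate}, some gate lies on $N$ followed tracks. Their colors are regular and enter at different ports, so they are distinct. This gate carries $N$ colors, a contradiction.
\end{IEEEproof}

The obstruction is not caused by fractional capacities. For $k\ge2$, take $\delta=1/N$, $\Delta=N-2$ and $m$ divisible by $N$, and round the canonical loads up to integer capacities. The gates, entry links and exit links are unchanged, so the proof shows that $2^k-3$ spare descriptions do not suffice. Linear network coding \cite{lyc} delivers all $H$ descriptions in this network with no spare capacity, because each sink has max-flow at least $H$.

The second core must tolerate the loss of many colors. We make its paths unique by using directions in convex position, as in \cite{hesse}.

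\begin{IEEEproof}[Proof of Theorem \ref{thm:rel}]
Let $M=\lfloor N^{1/9}\rfloor$ and $Z=(\mathbb Z/M^4\mathbb Z)^2$. The points are the $M^{10}$ elements of $[M^2]\times Z$. The ports are the $M^9$ lines
\[
\big\{(\tau,\,\zeta+\tau(j,j^2)):\tau\in[M^2]\big\},\qquad \zeta\in Z,\ j\in[M],
\]
and we give them distinct types. Each line has $M^2$ points, and each point lies on $M$ lines.

For large $M$ there are signs $\sigma_{v,p}=\pm1$, one for each incident point and line, with two properties.\\
(a) At every point, each sign occurs at least $M/4$ times.\\
(b) For every $z\in\{\frac12,\frac12-1,\dots,\frac12-M\}^{\Lambda}$, at least half of the points $v$ satisfy
\begin{equation}\label{eq:lo}
\Big|\sum_{p\ni v}\sigma_{v,p}z_p\Big|\ge\sqrt M/10 .
\end{equation}

Indeed, take independent uniform signs. By Hoeffding's inequality, (a) fails with probability at most $2M^{10}e^{-M/8}$. For (b), fix $z$. Erd\H{o}s's Littlewood--Offord inequality \cite{erdos} says that a randomly signed sum of $M$ numbers of modulus at least $1/2$ lies in a given half-open unit interval with probability at most $2^{-M}\binom{M}{\lfloor M/2\rfloor}\le M^{-1/2}$. So (\ref{eq:lo}) fails with probability at most $1/5+M^{-1/2}\le1/4$, independently at different points. It fails at more than half of them with probability at most $e^{-M^{10}/8}$. There are only $(M+1)^{M^9}$ vectors $z$, so suitable signs exist.

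A \emph{block} has two gates at each point, labeled $+1$ and $-1$. It has one track of weight $1/2$ for each line $p$. This track visits the points $v\in p$ in order of increasing $\tau$, uses gate $\sigma_{v,p}$ at $v$, and otherwise uses private links. The core consists of $M$ copies of the block, sharing only the entry and exit nodes. Thus $f_p=M/2$ and $H=M^{10}/2$. Give each gate its canonical load as capacity, and give all other links capacity $M/2$. The canonical flow is admissible, and $R_0\ge M/8$ by (a).

Every path from $a_p$ to $b_p$ is a track of $p$. To see this, let $p$ have direction $(j,j^2)$. The path stays in one block and makes $M^2-1$ steps $(j_\tau,j_\tau^2)$, whose sum is $(M^2-1)(j,j^2)$ modulo $M^4$. All these sums have coordinates in $[0,M^4)$, so equality holds over the integers. It follows that $\sum_\tau(j_\tau-j)^2=0$.

Now take an admissible dRNF whose smallest received rate is $(1-\epsilon)H$. Since the types are distinct, each regular color enters and leaves at the same port. Assign it to one track that it follows. Fix a block, let $n_p\le M/2$ be the number of colors assigned to the track of $p$ in it, and put $z_p=1/2-n_p$. The capacity constraint of a gate implies that the sum of $z_p$ over its tracks is nonnegative. Applying this to both gates at $v$ gives
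\[
\sum_{p\ni v}z_p\ge\Big|\sum_{p\ni v}\sigma_{v,p}z_p\Big| .
\]
Summing over $v$ and using (b), we get $M^2\sum_pz_p\ge M^{10}\sqrt M/20$. Summing over the $M$ blocks shows that the number of regular colors is at most
\[
H-\frac{M^9\sqrt M}{20}=H-\frac{H}{10\sqrt M}.
\]
By Lemma \ref{lem:force} with $c_p=M/2$ and $F=\epsilon H$, this number is at least $H-(k+2)^2\epsilon H$. Therefore
\[
\epsilon R_0\ge\frac{\sqrt M}{80(k+2)^2}\ge2^{k/19}
\]
for large $k$, because $\sqrt M\sim2^{k/18}$.
\end{IEEEproof}

The same example limits the distortion bound of Corollary \ref{cor:dist}. Divide all capacities and $r$ by $H$, and take a unit Gaussian source with squared error. Then $\mathcal B(G)$ contains vectors arbitrarily close to $(1/4,\dots,1/4)$. With any admissible dRNF and any MDC, some sink receives at most $1-\epsilon$ bits per sample, where $\epsilon=2^{k/19}r/R_0$. Its distortion is at least $2^{-2(1-\epsilon)}\ge1/4+\epsilon/3$.

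\end{document}
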